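# A Short Proof of Center Reconstruction in the Average-Precision (AP) Permutation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

De Stefani, Epasto, Upfal and Vandin introduced a Mallows-type distribution based on the Average-Precision (AP) correlation statistic. They showed that, for every dispersion $\beta>0$, sorting the items by average rank eventually recovers the hidden center. We prove this theorem at full strength in a few lines, directly from the definition of the model. The proof exchanges two items and uses the inequality $\frac{m+1}{i}\ge\frac{m}{i-1}$ for $0\le m\le i-1$. It needs no generative process. The same exchange shows that their second guarantee, recovery from $O(\log n)$ samples when $\beta$ has order $1/n$, is false, as is the swap bound behind it. We prove corrected swap bounds and show that the sample complexity is $\Theta(\lceil \log n/\min(\beta,\beta^2)\rceil)$.

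## 1 Introduction

A basic question about ranking data is whether a true order can be recovered from noisy copies of it. In the model of Mallows (1957), the probability of a copy decays exponentially with its number of inverted pairs, wherever those pairs lie. De Stefani, Epasto, Upfal and Vandin (2016), cited below as DEUV, proposed a model $\mathcal M_{AP}(\beta,\pi)$ that charges more for inversions near the top. Its weights come from the AP statistic of Yilmaz, Aslam and Robertson (2008).

DEUV state two guarantees for reconstructing the center $\pi$. The first, which we take as their main theorem, says that for every $\beta>0$ the expected ranks follow the order of $\pi$, so sorting by average rank is consistent and asymptotically unbiased (their Theorems 3–5 and Corollary 1). The second is a sample bound for a comparison-based algorithm, derived from their Theorem 6.

Their proof of the main theorem has three stages. It shows by induction that an insertion process generates the model. It then writes an adjacent swap probability as a ratio of double sums and matches their terms. Finally, it follows the effect of all later insertions on the gap between the two items.

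Our contributions are the following:

- We prove the main theorem without these stages. Exchanging $\pi_i$ and $\pi_{i+1}$ in the *finished* permutation preserves the gap between them and changes only two terms of the AP distance. Comparing those two terms suffices.
- We show that DEUV's Theorem 6 and the sample bound drawn from it are false, so the second guarantee cannot be proved as stated.
- We replace it with correct swap bounds and a sample bound that is optimal up to constant factors for every $\beta>0$.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the exchange lemma, and Section 5 states the reconstruction results. The proofs are in the appendices. **Appendix A is the entire proof of the main theorem.** Appendices B and C concern only the corrected second guarantee.

## 2 Related Work

Pairing a ranking with the one in which two items are exchanged is a classical idea. Fligner and Verducci (1988) used it to show that average ranks are consistent in the Mallows model; see the account of Irurozki et al. (2021). Identity (4) below is theirs.

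The usual hypothesis is that putting *any* two items in the correct order, by exchanging them, never lowers the probability. Versions of this hypothesis are known as complete consensus (Henery 1981), the transposition property (Critchlow, Fligner, and Verducci 1991) and the swap-increasing property (Caragiannis, Procaccia, and Shah 2016). The AP model violates it, as Section 4 shows. We observe that it does hold for items that are consecutive in the center, and that this is enough.

The closest work is DEUV, whose proof is the only earlier one we know for the AP model. The matching of terms in their Appendix C is our exchange written in insertion coordinates. The simplification comes from applying it to whole permutations, where there are no later insertions to analyze.

The AP model is a generalized Mallows model in the sense of Fligner and Verducci (1986), to whom Lemma 2 is due. For the ordinary Mallows model, Chierichetti et al. (2014) bound swap probabilities, and Caragiannis, Procaccia, and Shah (2016) analyze pairwise majorities. Busa-Fekete et al. (2019) study sample complexity for generalized Mallows models. Our upper bound on the number of samples uses the standard majority argument, and our lower bound uses Le Cam's two-point method (see Tsybakov 2009). The exchange lemma supplies the dependence on $\beta$ in both.

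## 3 The AP model

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. For a ranking $\sigma\in S_n$, write $\sigma_i$ for the item in position $i$ and $\sigma(x)$ for the position of item $x$. The AP distance from $\pi$ to $\sigma$ is

$$d_{AP}(\pi,\sigma)=\sum_{1\le i<j\le n}\frac{n}{2(j-1)}\,\mathbf 1\{\sigma(\pi_j)<\sigma(\pi_i)\}.$$

**Definition 1 (AP model).** The distribution $\mathcal M_{AP}(\beta,\pi)$ gives $\sigma$ probability $P(\sigma)=Z_\beta^{-1}e^{-\beta d_{AP}(\pi,\sigma)}$, where $Z_\beta$ is the normalizing constant.

Renaming the items does not change the distance, so we take $\pi=(1,\dots,n)$ in the analysis. Put $\lambda=\beta n/2$, and let $V_j(\sigma)$ be the number of items smaller than $j$ that $\sigma$ ranks behind $j$. Then

$$P(\sigma)=Z_\beta^{-1}\exp\Big(-\lambda\sum_{j=2}^n\frac{V_j(\sigma)}{j-1}\Big).\tag{1}$$

## 4 An Exchange Lemma for $\mathcal M_{AP}(\beta,\pi)$

Fix $1\le i<n$. Let $A$ be the set of rankings that put item $i$ ahead of item $i+1$, and let $\sigma'$ be $\sigma$ with these two items exchanged. The map $\sigma\mapsto\sigma'$ is a bijection from $A$ to its complement $A^c$. Let $m=m(\sigma)\in\{0,\dots,i-1\}$ count the items smaller than $i$ that lie between the two.

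**Lemma 1 (Exchange).** *For every $\sigma\in A$ we have $P(\sigma')=e^{-\lambda\Delta}P(\sigma)$, where*

$$\Delta=\frac{m+1}{i}-\frac{m}{i-1}=\frac1i\Big(1-\frac m{i-1}\Big)\in\Big[0,\frac1i\Big].\tag{2}$$

*Here $m/(i-1)$ is read as $0$ when $i=1$.*

The items must be consecutive in the center. For example, exchanging $2$ and $4$ in $(2,1,4,3)$ gives $(4,1,2,3)$. This puts the pair in the wrong order, yet the sum in (1) falls from $4/3$ to $1$.

## 5 Reconstructing the Center Permutation

We are given $T$ independent samples from $\mathcal M_{AP}(\beta,\pi)$ and must estimate $\pi$. Neither algorithm below needs to know $\beta$.

### 5.1 Rank-based algorithm

The estimate $\pi_{\rm Rank}$ lists the items in increasing order of average position in the samples, with ties broken arbitrarily. It takes $O(Tn+n\log n)$ time to compute. The next statement comprises DEUV's Theorems 3, 4 and 5 and their Corollary 1.

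**Theorem 1 (Main theorem).** *Let $\beta>0$, $\pi\in S_n$ and $\sigma\sim\mathcal M_{AP}(\beta,\pi)$.*

*(a) For $1\le i<n$, $\Pr(\sigma(\pi_{i+1})<\sigma(\pi_i))<1/2$. At $\beta=0$ this probability equals $1/2$.*

*(b) For $1\le i<n$, $E[\sigma(\pi_i)]<E[\sigma(\pi_{i+1})]$.*

*(c) With probability one, $\pi_{\rm Rank}=\pi$ for all sufficiently large $T$. In particular, the estimator is consistent and asymptotically unbiased: $\Pr(\pi_{\rm Rank}=\pi)\to1$, and $E[\pi_{\rm Rank}(x)]\to\pi(x)$ for every item $x$.*

### 5.2 Comparison-based algorithm

For $i<j$, let $p_{ij}=\Pr(\sigma(\pi_j)<\sigma(\pi_i))$. In our notation, DEUV's Theorem 6 asserts that

$$p_{ij}\le e^{-\lambda}\,e^{-\lambda i/(j-1)}.\tag{3}$$

This already fails for $n=2$ and $\beta=1$, where $p_{12}=1/(1+e)>0.26$ and the right side is $e^{-2}<0.14$. The last step of their Appendix E bounds a geometric sum $1+x+\dots+x^{i-1}$, with $0<x<1$, from above by its smallest term $x^{i-1}$. The following bounds hold instead.

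**Theorem 2 (Swap probabilities).** *For $\beta>0$ and $1\le i<j\le n$:*

*(a)* $\displaystyle\frac1{1+e^{\lambda/i}}\le p_{i,i+1}\le\frac1{1+e^{\lambda/(2i)}}$.

*(b)* $p_{ij}\le p_{i,i+1}$.

*(c)* $Z_\beta^{-1}e^{-\lambda(j-i)/(j-1)}\le p_{ij}\le(j-i)\,e^{-\lambda(j-i)/(j-1)}$.

For fixed $n$ we have $Z_\beta\to1$ as $\beta\to\infty$, so the exponent in (c) is exact.

Part (a) shows that (3) fails for *every* adjacent pair throughout the range $\beta>2\ln2/n$ in which DEUV apply it. In that range $e^\lambda>2$, and hence $p_{i,i+1}\ge1/(1+e^\lambda)>e^{-2\lambda}$.

The comparison-based algorithm runs a sorting algorithm, say merge sort, and decides each comparison by a majority vote of the samples. It takes $O(Tn\log n)$ time.

**Theorem 3 (Number of samples).** *Let $\beta>0$ and $0<\delta<1/4$.*

*(a) The comparison-based algorithm outputs $\pi$ with probability at least $1-\delta$ if*

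$$T\ge\frac{\ln(n^2/\delta)}{\ln\cosh(\beta/8)}.$$

*(b) Any algorithm that outputs $\pi$ with probability at least $1-\delta$ for every $\pi$, even one that knows $\beta$, requires*

$$T\ge\frac{\ln(1/(4\delta))}{2\ln\cosh(\beta/2)}.$$

Take $\delta=1/n$ with $n\ge5$. Since $\ln\cosh x=\Theta(\min(x,x^2))$ for $x>0$, the sample complexity of recovery with high probability is

$$\Theta\Big(\Big\lceil\frac{\log n}{\min(\beta,\beta^2)}\Big\rceil\Big).$$

Thus DEUV's algorithm is sample-optimal up to constants for all $\beta>0$. For $\beta=c/n$ with $c$ fixed, however, the optimum is $\Theta(n^2\log n)$ rather than the claimed $O(\log n)$.

## 6 Conclusion

Reconstruction in the AP model rests on the likelihood ratio of a single exchange. Its sign, on the logarithmic scale, orders the expected ranks and proves the main theorem. Its size determines how many samples are needed. We leave open whether the rank-based algorithm also attains the sample complexity of Theorem 3.

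## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For $j\notin\{i,i+1\}$, the exchange changes neither the position of $j$ nor the set of positions held by smaller items, so $V_j$ is unchanged. Item $i$ moves behind $m$ smaller items, so $V_i$ falls by $m$. Item $i+1$ moves ahead of these items and of $i$, so $V_{i+1}$ rises by $m+1$. Substituting in (1) gives the formula for $\Delta$, and $0\le m\le i-1$ gives its range. $\square$

*Proof of Theorem 1.* Pairing each $\sigma\in A$ with $\sigma'$ gives

$$E[\sigma(i+1)-\sigma(i)]=\sum_{\sigma\in A}\big(\sigma(i+1)-\sigma(i)\big)\big(P(\sigma)-P(\sigma')\big).\tag{4}$$

Every term is nonnegative by Lemma 1. The term $\sigma=\pi$ is positive, because there $m=0$. This proves (b).

The same sum without the first factor equals $\Pr(A)-\Pr(A^c)$. It is positive for $\beta>0$ and zero for $\beta=0$, which proves (a).

By the strong law of large numbers, the $n$ average ranks converge almost surely to their expectations. These are strictly increasing by (b), so eventually $\pi_{\rm Rank}=\pi$. The two limits in (c) follow by bounded convergence. $\square$

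## B Proof of Theorem 2

**Lemma 2 (Fligner and Verducci 1986).** *The variables $V_1=0,V_2,\dots,V_n$ are independent. For $t\ge2$, $\Pr(V_t=v)$ is proportional to $e^{-\lambda v/(t-1)}$ on $\{0,\dots,t-1\}$.*

*Proof.* Given the relative order of $1,\dots,t-1$, the $t$ possible places for item $t$ give the $t$ possible values of $V_t$. Hence $(V_1,\dots,V_t)$ encodes the relative order of $[t]$ bijectively, and $(V_1,\dots,V_n)$ ranges over a product set. On that set, (1) is a product of one factor for each coordinate. $\square$

*Proof of (a).* Write $p=p_{i,i+1}=\Pr(A^c)$. The quantities $m$ and $\Delta$ are the same for $\sigma$ and $\sigma'$, so Lemma 1 gives

$$\frac{1-p}{p}=E\big[e^{\lambda\Delta}\mid A^c\big].\tag{5}$$

The lower bound on $p$ follows from $\Delta\le1/i$.

For the upper bound, note that $V_{i+1}=V_i-m$ on $A$, while $V_{i+1}=V_i+m+1$ on $A^c$. By Lemma 2, for $k\ge 0$,

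$$\Pr(A^c,\ m=k)=\sum_{v\ge0}\Pr(V_i=v)\Pr(V_{i+1}=v+k+1),$$

and this is nonincreasing in $k$. A nonincreasing distribution on $\{0,\dots,i-1\}$ has mean at most $(i-1)/2$. Hence $E[\Delta\mid A^c]\ge1/(2i)$ by (2). Jensen's inequality in (5) now gives $(1-p)/p\ge e^{\lambda/(2i)}$. $\square$

*Proof of (b).* For $i<j<n$,

$$p_{ij}-p_{i,j+1}=\Pr\big(\sigma(j)<\sigma(i)<\sigma(j+1)\big)-\Pr\big(\sigma(j+1)<\sigma(i)<\sigma(j)\big).$$

Exchanging $j$ and $j+1$ maps the first event bijectively onto the second, and by Lemma 1 it does not increase the probability of any ranking in the first. Thus $p_{ij}$ is nonincreasing in $j$. $\square$

*Proof of (c).* Put $r=e^{-\lambda/(j-1)}$. Moving $j$ immediately ahead of $i$ in the center produces a ranking of probability $r^{j-i}/Z_\beta$. This gives the lower bound.

For $i\le t\le j$, let $D_t$ count the items of $[t]$ ranked behind $i$, and put $X_t=r^{D_t}\in(0,1]$. Now let $i\le t<j$. Item $t+1$ is ahead of $i$ exactly when $V_{t+1}>D_t$. In that case $X_{t+1}=X_t$, and otherwise $X_{t+1}=rX_t$.

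By Lemma 2, $\Pr(V_{t+1}=v+d+1)\le r^{d+1}\Pr(V_{t+1}=v)$ for all integers $v,d\ge0$. Summing over $v$ gives $\Pr(V_{t+1}>d)\le r^{d+1}$. Moreover $D_t$ is a function of $V_1,\dots,V_t$, so it is independent of $V_{t+1}$. Therefore, given $X_t=x$, item $t+1$ is ahead of $i$ with probability at most $rx$.

For the increasing function $f_s(x)=x+x^2+\dots+x^s$, it follows that

$$\begin{aligned}
E[f_s(X_{t+1})\mid X_t=x]&\le rx\,f_s(x)+(1-rx)f_s(rx)\\
&=rx\,f_s(x)+rx-(rx)^{s+1}\\
&\le r\,f_{s+1}(x).
\end{aligned}$$

Starting from $p_{ij}\le rE[X_{j-1}]$ and applying this inequality repeatedly, we obtain

$$p_{ij}\le rE[f_1(X_{j-1})]\le\dots\le r^{j-i}E[f_{j-i}(X_i)]\le(j-i)\,r^{j-i}.\qquad\square$$

## C Proof of Theorem 3

*Proof of (a).* Since $\lambda/(2i)\ge\beta/4$, Theorem 2(a,b) gives $p_{ij}\le q:=1/(1+e^{\beta/4})$ for every pair. Let $N$ be the number of samples that invert a given pair. By Markov's inequality,

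$$\Pr(N\ge T/2)\le e^{-\beta T/8}E[e^{\beta N/4}]\le\big(e^{-\beta/8}(1-q+qe^{\beta/4})\big)^T=\cosh(\beta/8)^{-T}\le\frac{\delta}{n^2}.$$

By a union bound, with probability at least $1-\delta$ every pair is ordered correctly by a strict majority. The sort then returns $\pi$. $\square$

*Proof of (b).* Let $Q$ be the AP distribution with the same $\beta$ and center $(1,\dots,n-2,n,n-1)$. Then $Q(\sigma)=P(\sigma')$ for the exchange with $i=n-1$. By Lemma 1, the log-likelihood ratio $\ell=\ln(P/Q)$ satisfies $|\ell|\le\lambda/(n-1)\le\beta$ everywhere. Hence

$$\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}=\sum_\sigma\frac{P(\sigma)+Q(\sigma)}{2\cosh(\ell(\sigma)/2)}\ge\frac1{\cosh(\beta/2)}.$$

Let $P_T$ and $Q_T$ be the corresponding laws of $T$ samples. Every output is wrong for at least one of the two centers. The two error probabilities therefore sum to at least $\sum\min(P_T,Q_T)$, also for randomized algorithms, and so $\sum\min(P_T,Q_T)\le2\delta$. By independence and the Cauchy–Schwarz inequality,

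$$\cosh(\beta/2)^{-2T}\le\Big(\sum\sqrt{P_TQ_T}\Big)^2\le\sum\min(P_T,Q_T)\cdot\sum\max(P_T,Q_T)\le4\delta.$$

Taking logarithms gives the bound on $T$. $\square$
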